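\documentclass[reqno,12pt]{amsart}

\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}^2}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fm}{\mathfrak{m}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Minimal Observation Time in SPDEs With fBM]
{The Minimal Observation Time for an Unknown Delay or Shift in a
Two-Dimensional Stochastic Heat Equation with Additive Fractional Noise}
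\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
An unknown time delay and space shift in the reaction term of a semilinear
stochastic heat equation are to be recovered from one trajectory on a fixed
time interval. The equation is posed on the two-dimensional torus, with zero
initial data and known, sufficiently smooth Lipschitz nonlinearities. The
noise is additive, white in space, and fractional in time with known Hurst
parameter $H>1/2$. For a regular parameter set of parabolic dimension $D>0$,
the trajectory determines the parameter if an explicit integral of the
solution reaches $8\pi D$ and, for almost every value of the parameter, only
then. Below this threshold, the smallest local Hausdorff dimension of a
confidence set of level one is found. The threshold does not involve $H$.
In particular, the laws of a stochastic parabolic equation can be pairwise
singular on every time interval while no consistent estimator exists before
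a positive critical time.
\end{abstract}

\keywords{Delay, Hausdorff dimension, multiplicative chaos, parameter
estimation, singular statistical models, stochastic evolution equations.}
\subjclass[2020]{Primary 60H15; Secondary 60G22, 60G30, 62F12}

\maketitle

\section{Introduction}

Suppose that one sample is drawn from a member of a family of probability
measures $\bP_\theta$, $\theta\in\Theta$. The sample determines the parameter
if some measurable function of it equals $\theta$ with $\bP_\theta$-probability
one for every $\theta$. For this the measures must be pairwise singular. When
$\Theta$ is countable, nothing else is needed. When $\Theta$ is a continuum,
the true value has to be separated from uncountably many competitors at once,
and pairwise singularity may not be enough.

Stochastic partial differential equations (SPDEs) are a natural source of
singular families. Huebner, Khasminskii, and Rozovskii \cite{HKR} and Huebner
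and Rozovskii \cite{HR} showed that a coefficient of a parabolic equation can
be found from one trajectory on a finite interval $[0,T]$. Cialenco, Lototsky,
and Posp\'{\i}\v{s}il \cite{CLP} treated the diagonalizable parabolic equation
$du+(\mathcal{A}_0+\theta\mathcal{A}_1)u\,dt=dW^H$, where the noise is white
in space and fractional in time with $H\geq1/2$. If $\nu_j$ and $\mu_j$ are
the eigenvalues of $\mathcal{A}_1$ and $\mathcal{A}_0+\theta\mathcal{A}_1$,
then, under a growth condition on $\mu_j$, their maximum likelihood estimator
is consistent exactly when $\sum_j\nu_j^2/\mu_j$ diverges. Neither $H$ nor
$T$ appears in this criterion, so whatever can be learned exactly is learned
at once. The passage from singularity to consistent estimation has become a
working principle of the subject; see the survey \cite{C}, and \cite{CKL},
where it is stated as a paradigm.

We show that this principle fails in the borderline case of \cite{CLP}, a
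term of order zero in dimension two, when the unknown is the \emph{argument}
of that term, and we find the condition that replaces it. Consider the equation
\begin{equation}\label{eq:main}
du(t,x)=\Big(\Delta u(t,x)+g\big(u(t,x)\big)
+f\big(u(t-\tau,x-y)\big)\Big)dt+dW^H(t,x)
\end{equation}
for $0<t\leq T$ and $x\in\TT=(\R/2\pi\mathbb{Z})^2$, with $u=0$ for $t\leq0$.
The unknown parameter is $\theta=(\tau,y)\in\KK=[0,T]\times\TT$, and
$\bP_\theta$ is the law of $u$. Delayed or displaced feedback of this kind
appears in population dynamics \cite{Wu} and nonlinear optics \cite{AV}.
Throughout the paper $H$, $f$, $g$ are known and
\begin{equation}\label{eq:ass}
\begin{gathered}
\tfrac12<H<1,\qquad g\text{ is Lipschitz},\\
f\in C^2(\R),\qquad f',\,f''\text{ are bounded},\qquad f(0)=0.
\end{gathered}
\end{equation}
The condition $H>1/2$ makes the solution a continuous function. The condition
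$f(0)=0$ is a normalization, since a constant can be moved to $g$.

We give $\KK$ the parabolic distance
$\dist(\theta,\theta')=\max(|\tau-\tau'|^{1/2},|y-y'|)$. A compact set
$\Theta\subset\KK$ is called $D$-regular if it carries a probability measure
$\fm$ that gives mass of order $r^D$ to balls of radius $r$
(Definition \ref{def:reg}). Thus $D=2$ if only the delay or only the shift is
unknown, and $D=4$ if both are. Put
\begin{equation}\label{eq:J}
J(\theta,u)=\int_0^{T-\tau}\!\!\int_{\TT}\big|f'\big(u(t,x)\big)\big|^2dx\,dt .
\end{equation}
Our main result is as follows.

\begin{theorem}\label{th:main}
Assume \eqref{eq:ass}, and let $\Theta$ be $D$-regular with $D>0$.
\begin{enumerate}
\item There is a Borel function $\widehat\theta$ of the trajectory such that,
for every $\theta\in\Theta$, we have $\widehat\theta(u)=\theta$
$\bP_\theta$-almost surely on the event $\{J(\theta,u)\geq8\pi D\}$.
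\item For every Borel function $\widetilde\theta$ of the trajectory,
$$
\bP_\theta\big(\widetilde\theta(u)=\theta,\ J(\theta,u)<8\pi D\big)=0
\quad\text{for $\fm$-almost all }\theta\in\Theta .
$$
\item If $f'(0)\neq0$, then, for every $T>0$, the measures $\bP_\theta$,
$\theta\in[0,T)\times\TT$, are pairwise singular.
\end{enumerate}
\end{theorem}

An exceptional set in (2) is unavoidable, because a constant estimator is
correct at one point. Below the threshold the trajectory still carries exact
information. It confines $\theta$ to a random set of local Hausdorff dimension
$D-J/(8\pi)$ and, for almost every $\theta$, to no set of smaller dimension
(Theorems \ref{th:upper} and \ref{th:lower}).

The effect is already present in the linear equation
$$
du=\big(\Delta u+a\,u(t,x-y)\big)dt+dW^H,\qquad a\neq0,\quad y\in\TT .
$$
Different shifts $y$ give singular laws on every time interval. Yet a
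consistent estimator of $y$ from the first $N$ Fourier coefficients, as
$N\to\infty$, exists if and only if $T\geq 4/(\pi a^2)$
(Corollary \ref{cor:modes}).

Work after \cite{CLP} has covered other estimators under fractional noise
\cite{Kr}, semilinear equations \cite{PS}, reaction terms under small
diffusivity \cite{GR}, a change point in the diffusivity \cite{RST}, and lower
bounds under noisy observation \cite{PR}. Delay estimation for ordinary
stochastic equations is studied as $T\to\infty$ in \cite{KK}. We know of no
earlier result in which a parameter of a parabolic SPDE has a positive and
finite minimal observation time.

The closest results concern deterministic signals in independent Gaussian
noise. Lev, Peled, and Peres \cite[Theorem 1.3]{LPP} consider the signal
$(\sigma_ne^{2\pi int})$ with unknown $t$ and monotone $|\sigma_n|$. They show
that $t$ is recoverable if $\limsup_k(\ln k)^{-1}\sum_{|n|<k}|\sigma_n|^2$
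exceeds one absolute constant, and that the signal is not even detectable if
this quantity is below another. A sharp detection threshold for a path in a
tree is given in \cite{ACHZ}. Behind such thresholds is Kahane's Gaussian
multiplicative chaos \cite{Kah}, whose relation to random shifts of Gaussian
measures is developed by Shamov \cite{Sh}. From that theory we borrow the
truncated second moment method, in the form used by Berestycki \cite{Ber}, and
the counting of thick points \cite{HMP}. The penalty in our estimator follows
Barron and Cover \cite{BC}.

In \eqref{eq:main} the signal is generated by the noise that hides it. The
Fourier coefficients are dependent, the log-likelihood is not Gaussian, and
the amount of information is random. We deal with this by means of one
pathwise estimate for the brackets of the log-likelihoods
(Theorem \ref{th:overlap}), combined with an identity for stochastic
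exponentials that takes the place of independence.

\section{Stochastic Parabolic Equations with a Shifted Argument and Additive FBM}

This section constructs the solution of \eqref{eq:main}, together with
approximations for which a likelihood ratio exists.

Let $\{h_j,\ j\geq1\}$ be the real trigonometric orthonormal basis of
$L_2(\TT)$, with $(1-\Delta)h_j=\rho_jh_j$. The numbers $\rho_j$ are the
values $1+|m|^2$, $m\in\mathbb{Z}^2$, in non-decreasing order, so that
$\rho_j\sim j/\pi$. A subscript $j$ denotes the $j$-th coefficient in this
basis. The noise is $W^H=\sum_jw^H_jh_j$, where $w_j^H$ are independent
standard fractional Brownian motions on $(\Omega,\mathcal{F},\mathbb{P})$.
It is convenient to define them for all $t\in\R$. We write
$$
\alpha=H-\tfrac12,\qquad \gamma=\tfrac34\alpha,\qquad
c_H^2=\Gamma(2H+1)\sin(\pi H).
$$
Let $\cX$ be the space of continuous functions on $(-\infty,T]\times\TT$ that
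vanish for $t\leq0$, with the norm $\|\cdot\|_\infty$. The symbols
$\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2((0,T)\times\TT)$,
and $*$ is convolution in time.

Define the stationary field
$$
v(t)=\sum_jv_j(t)h_j,\qquad v_j(t)=\int_{-\infty}^te^{-\rho_j(t-s)}dw_j^H(s).
$$
By the spectral form of the isometry for fractional Brownian motion \cite{PT},
\begin{equation}\label{eq:spec}
\E\,v_j(t)v_j(s)=\frac{c_H^2}{2\pi}\int_\R
\frac{e^{i\omega(t-s)}|\omega|^{-2\alpha}}{\omega^2+\rho_j^2}\,d\omega .
\end{equation}
Put $\tilde v(t)=v(t)$ for $t\leq0$ and $\tilde v(t)=e^{t(\Delta-1)}v(0)$ for
$t>0$. Formula \eqref{eq:spec} gives $\E v_j^2(t)\leq C\rho_j^{-2H}$ and
$\E|v_j(t)-v_j(s)|^2\leq C\min(\rho_j^{-2H},|t-s|^{2H})$, and the same bounds
follow for $\tilde v_j$. Summing over $j$,
\begin{equation}\label{eq:incr}
\E|v(t,x)-v(s,x')|^2+\E|\tilde v(t,x)-\tilde v(s,x')|^2
\leq C\big(|t-s|+|x-x'|\big)^{2\alpha}.
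\end{equation}
By Kolmogorov's criterion, the field $v^0=v-\tilde v$ belongs to $\cX$ and is
H\"older continuous of order $\gamma$ in $(t,x)$. For $t>0$ it equals
$\int_0^te^{(t-s)(\Delta-1)}dW^H(s)$.

Fix a smooth probability density $\varphi$ supported in $[1,2]$. For
$n=0,1,\ldots$ put $\varepsilon_n=e^{-2n}$ and
$\varphi_n(t)=\varepsilon_n^{-1}\varphi(t/\varepsilon_n)$. For $u\in\cX$ and
$\theta=(\tau,y)\in\KK$ define
$$
S^\theta_\infty(u)(t,x)=f\big(u(t-\tau,x-y)\big),\qquad
S_n^\theta(u)=\varphi_n*S_\infty^\theta(u).
$$

\begin{definition}
For $0\leq N\leq\infty$, denote by $u^{\theta,N}$ the solution in $\cX$ of
\begin{equation}\label{eq:mild}
u(t)=v^0(t)+\int_0^te^{(t-s)(\Delta-1)}\big(u+g(u)+S_N^\theta(u)\big)(s)\,ds,
\end{equation}
and by $\bP_{\theta,N}$ its law. The {\tt solution} of \eqref{eq:main} is
$u^\theta=u^{\theta,\infty}$. The solution of \eqref{eq:mild} without the term
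$S_N^\theta$ is denoted by $u^*$, and its law by $\bQ$.
\end{definition}

\begin{theorem}\label{th:exist}
With probability one, all these solutions exist and are unique. They are
adapted to the noise, and each of them satisfies
\begin{equation}\label{eq:reg}
\|u-v^0\|_{C^{1/2}((-\infty,T]\times\TT)}\leq C(1+\|v^0\|_\infty),
\end{equation}
where $C$ is non-random and independent of $\theta$ and $N$. The map
$\theta\mapsto u^{\theta,N}\in\cX$ is continuous, and $u^{\theta,N}\to u^\theta$
in $\cX$ as $N\to\infty$.
\end{theorem}

\begin{proof}
The map $u\mapsto u+g(u)+S_N^\theta(u)$ is non-anticipating and Lipschitz in
the supremum norm, uniformly in $\theta$ and $N$. The heat semigroup is a
contraction in that norm. Picard iteration and Gronwall's inequality give a
unique adapted solution with $\|u\|_\infty\leq C(1+\|v^0\|_\infty)$. The heat
potential of a bounded function is H\"older continuous of order $1/2$, which
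gives \eqref{eq:reg}. Gronwall's inequality also yields
$$
\|u^{\theta',N'}-u^{\theta,N}\|_\infty\leq
C\big\|S_{N'}^{\theta'}(u^{\theta,N})-S_N^\theta(u^{\theta,N})\big\|_\infty ,
$$
and the last two claims follow from the uniform continuity of $f(u^{\theta,N})$.
\end{proof}

Balls $B(\theta,r)$ and the Hausdorff dimension $\dim$ in $\KK$ always refer
to the parabolic distance. The local dimension of a set $A$ at $\theta$ is
$\dim_\theta A=\lim_{r\downarrow0}\dim(A\cap B(\theta,r))$.

\begin{definition}\label{def:reg}
A compact set $\Theta\subset\KK$ is {\tt $D$-regular}, $D\geq0$, if there are
a probability measure $\fm$ on $\Theta$ and a number $C$ such that
$C^{-1}r^D\leq\fm(B(\theta,r))\leq Cr^D$ for all $\theta\in\Theta$ and
$0<r\leq1$.
\end{definition}

\begin{example}
(a) Let $0\leq\tau_1<\tau_2\leq T$. With normalized Lebesgue measure, the sets
$[\tau_1,\tau_2]\times\{y\}$ and $\{\tau\}\times\TT$ are $2$-regular, and
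$[\tau_1,\tau_2]\times\TT$ is $4$-regular. A finite set is $0$-regular.

(b) Condition \eqref{eq:ass} admits the linear feedback $f(u)=au$, the
Mackey--Glass feedback $f(u)=au/(1+u^{2k})$ with $k\in\mathbb{N}$, and the
optical feedback $f(u)=a\sin u$.
\end{example}

\section{The Penalized Maximum Likelihood Estimator and its Optimality}

As in \cite{CLP}, the likelihood is built from the fundamental martingale of
fractional Brownian motion. If $Y$ is H\"older continuous on $[0,T]$ of some
order larger than $2\alpha$, put
$$
(\cW Y)(t)=\frac1{c_H\Gamma(1-\alpha)}\int_0^ts^\alpha dU(s),\qquad
U(s)=\int_0^sr^{-\alpha}(s-r)^{-\alpha}dY(r),
$$
where both integrals are defined by integration by parts. Since $2\alpha<H$,
this applies to $w_j^H$. The processes $B_j=\cW w_j^H$ are independent
standard Brownian motions on $[0,T]$ that generate the same filtration as the
$w_j^H$ \cite{NVV,KLR}.

For a smooth function $V$ vanishing on $(-\infty,0]$, the fractional
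derivative is
\begin{equation}\label{eq:frac}
\partial^\alpha V(t)=\frac1{\Gamma(1-\alpha)}\int_0^t\frac{V'(s)\,ds}{(t-s)^\alpha}
=\frac{\alpha}{\Gamma(1-\alpha)}\int_{-\infty}^t
\frac{V(t)-V(s)}{(t-s)^{1+\alpha}}\,ds .
\end{equation}
Let $Y(t)=\int_0^tS(r)dr$ with $S$ continuous. Then
$|U(s)|\leq Cs^{1-2\alpha}\|S\|_\infty$, so
\begin{equation}\label{eq:Wbound}
\|\cW Y\|_\infty\leq C\|S\|_\infty .
\end{equation}
If $S$ is also smooth and vanishes near $0$, then
$$
(\cW Y)(t)=\int_0^t\cD S(s)\,ds,\qquad\text{where}\quad
\cD S=c_H^{-1}\,t^\alpha\partial^\alpha(t^{-\alpha}S).
$$
Applying $\cD$ for each fixed $x$, we define, for finite $n$,
$$
b_n^\theta=b_n^\theta(u)=\cD S_n^\theta(u).
$$
This function is smooth in $t$, non-anticipating, and continuous in
$(\theta,u)$, and $\|b_n^\theta\|_\infty\leq C_n\|u\|_\infty$.

The processes
$$
Y_j(t)=u_j(t)-\int_0^t\big((1-\rho_j)u_j+(g(u))_j\big)ds,\qquad Z_j=\cW Y_j,
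$$
are computed from the observations. So is
\begin{equation}\label{eq:L}
L_n(\theta)=L_n(\theta,u)=\exp\Big(\sum_{j\geq1}\int_0^Tb^\theta_{n,j}\,dZ_j
-\frac12\|b_n^\theta\|^2\Big),
\end{equation}
with each integral defined by integration by parts. We put $L_n=1$ where this
expression is undefined. Then $L_n$ is a Borel function on $\KK\times\cX$.

For an adapted process $b$ with $\|b\|<\infty$, let
$I(b)=\sum_j\int_0^Tb_j\,dB_j$ be the It\^o integral and
$\cE(b)=\exp(I(b)-\|b\|^2/2)$. Then $\E\,\cE(b)\leq1$, and consequently
\begin{equation}\label{eq:exp}
\mathbb{P}\big(I(b)\geq x+\lambda\|b\|^2/2\big)\leq e^{-\lambda x},
\qquad x,\lambda>0.
\end{equation}

\begin{lemma}\label{lm:lik}
Let $\theta,\theta'\in\KK$ and $n<\infty$.
\begin{enumerate}
\item If $u=u^*$, then $L_n(\theta')=\cE(b_n^{\theta'})$ almost surely. If
$u=u^{\theta,N}$ with $N\leq\infty$, then, almost surely,
\begin{equation}\label{eq:Lrep}
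L_n(\theta')=\cE(b_n^{\theta'})\exp\langle b_n^{\theta'},b_N^\theta\rangle ,
\end{equation}
where $\langle b_n^{\theta'},b_\infty^\theta\rangle$ means
$\lim_{m\to\infty}\langle b_n^{\theta'},b_m^\theta\rangle$.
\item If $N<\infty$, then $d\bP_{\theta,N}/d\bQ=L_N(\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Write $b=b_n^{\theta'}$. For $u=u^{\theta,N}$ we have $Z_j=B_j+A_j$, where
$A=\cW\int_0^\cdot S_N^\theta\,ds$; for $u=u^*$ we have $A=0$. The function
$b$ is H\"older continuous of order $\gamma$ in $x$, uniformly in $t$. Hence
$\sum_{j>i}\int_0^Tb_j^2dt=O(i^{-\gamma/2})$. Apply \eqref{eq:exp} to these
tails, with both signs, $\lambda=i^{\gamma/4}$, and $x=i^{-\gamma/8}$. By the
Borel--Cantelli lemma, $\sum_j\int b_j\,dB_j$ converges to $I(b)$ almost
surely. Also,
$$
\sum_j\int_0^Tb_j\,dA_j=\big(b(T),A(T)\big)_{L_2(\TT)}-\langle\partial_tb,A\rangle .
$$
For finite $N$ this equals $\langle b,b_N^\theta\rangle$. For $N=\infty$ it
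equals the stated limit, by \eqref{eq:Wbound} and the uniform convergence of
$S_m^\theta(u)$ to $S_\infty^\theta(u)$.

(2) Take $u=u^*$. Then $\|b_N^\theta\|_\infty\leq C_N(1+\|v^0\|_\infty)$.
Fernique's theorem and Novikov's criterion on short subintervals give
$\E\,\cE(b_N^\theta)=1$. Under the measure $\cE(b_N^\theta)\,d\mathbb{P}$, the
processes $B_j-\int_0^\cdot b^\theta_{N,j}ds$ are independent Brownian
motions. Equivalently, $w_j^H-\int_0^\cdot S^\theta_{N,j}ds$ are independent
fractional Brownian motions \cite{KLR,NO}. The process $u^*$ solves
\eqref{eq:mild} with this new noise, so its law is $\bP_{\theta,N}$ by
uniqueness.
\end{proof}

Define
$$
\beta(\theta)=\beta(\theta,u)=\frac{J(\theta,u)}{8\pi},\qquad
\ell(\theta,\theta')=\max\big(0,-\ln\dist(\theta,\theta')\big),
$$
with $\ell(\theta,\theta)=\infty$. The function $\beta$ is continuous on
$\KK\times\cX$, independent of $y$, and Lipschitz in $\tau$. It is bounded by
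$\bar\beta=\pi T\|f'\|_\infty^2/2$. All further information about the
equation that we need is contained in the next theorem, which is proved in the
appendix.

\begin{theorem}\label{th:overlap}
For $u\in\cX$ put
$$
M(u)=\sup_{0\leq n,m<\infty}\ \sup_{\theta,\theta'\in\KK}
\Big|\langle b_n^\theta,b_m^{\theta'}\rangle
-2\beta(\theta)\min\big(n,m,\ell(\theta,\theta')\big)\Big| .
$$
There is an almost surely finite random variable that bounds
$M(u^{\vartheta,N})$ for all $\vartheta\in\KK$ and $0\leq N\leq\infty$.
\end{theorem}

Thus, at resolution $e^{-n}$, the log-likelihood of the true parameter is
about $\beta n$, and it competes with about $e^{Dn}$ other values.

Let $\Theta$ be $D$-regular and let $\Theta_n$ be a maximal $e^{-n}$-separated
subset of $\Theta$. It has at most $Ce^{Dn}$ points. Denote by $[\theta]_n$
the point of $\Theta_n$ nearest to $\theta\in\Theta$, so that
$\ell(\theta,[\theta]_n)\geq n$. Ties are always broken by a fixed order. The
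{\tt penalized maximum likelihood estimator} $\widehat\theta_K$ is the point
$\theta'$ at which
\begin{equation}\label{eq:est}
\max_{1\leq n\leq K}\ \max_{\theta'\in\Theta_n}\ n^{-2}e^{-Dn}L_n(\theta')
\end{equation}
is attained. We also define the confidence set
$$
\widehat\cC(u)=\Big\{\theta'\in\Theta:\
\limsup_{n\to\infty}n^{-1}\ln L_n([\theta']_n)\geq\beta(\theta')\Big\}.
$$

\begin{theorem}\label{th:upper}
Assume \eqref{eq:ass}. Let $\Theta$ be $D$-regular, $D\geq0$, and let
$\theta\in\Theta$. The following hold $\bP_\theta$-almost surely.
\begin{enumerate}
\item If $\beta(\theta)\geq D$ and $\beta(\theta)>0$, then
$\lim_{K\to\infty}\widehat\theta_K=\theta$.
\item $\theta\in\widehat\cC(u)$ and
$\dim_\theta\widehat\cC(u)\leq\max(0,D-\beta(\theta))$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $u=u^\theta$ and $M=M(u)$.

\emph{Step 1: points away from $\theta$.} The random variable
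$$
\Xi=\sum_{n\geq1}n^{-2}e^{-Dn}\sum_{\theta'\in\Theta_n}\cE(b_n^{\theta'})
$$
has finite expectation. By \eqref{eq:Lrep} and Theorem \ref{th:overlap},
\begin{equation}\label{eq:far}
L_n(\theta')\leq\cE(b_n^{\theta'})\,e^{M+2\bar\beta\ell(\theta,\theta')},
\qquad\theta'\in\Theta_n\setminus\{\theta\}.
\end{equation}
Hence, for every $\delta>0$, the terms in \eqref{eq:est} with
$\dist(\theta,\theta')\geq\delta$ are bounded uniformly in $n$.

\emph{Step 2: points near $\theta$.} Put $I_n=I(b_n^{[\theta]_n})$. Since
$\beta([\theta]_n)=\beta(\theta)+O(e^{-2n})$, formula \eqref{eq:Lrep} and
Theorem \ref{th:overlap} give
\begin{equation}\label{eq:near}
\|b_n^{[\theta]_n}\|^2=2n\beta(\theta)+O(1),\qquad
\ln L_n([\theta]_n)=I_n+n\beta(\theta)+O(1).
\end{equation}
We claim that
\begin{equation}\label{eq:fluct}
\limsup_{n\to\infty}I_n/\sqrt n>0\quad\text{almost surely on }\{\beta(\theta)>0\}.
\end{equation}
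Let $e_n$ be the process $n^{-1/2}b_n^{[\theta]_n}$, replaced by zero after
the first time $t$ at which its squared norm in $L_2((0,t)\times\TT)$ reaches
$2\bar\beta+1$. By \eqref{eq:near}, almost surely no replacement occurs for
large $n$. By \eqref{eq:Wbound}, $\int_0^te_n\,ds\to0$ uniformly.

Let $h$ be a non-random step function with values in $L_2(\TT)$. Then
$\langle e_n,h\rangle\to0$ boundedly. The variables $\cE(e_n+h)$ have mean one
and are bounded in $L_2(\Omega)$. Therefore
$$
\E\,\cE(e_n)\cE(h)=\E\,\cE(e_n+h)e^{\langle e_n,h\rangle}\to1=\E\,\cE(h).
$$
The variables $\cE(h)$ span a dense subspace of the square integrable
functionals of $(B_j)$, so $\cE(e_n)\to1$ weakly in $L_2(\Omega)$. Let $A$ be
the event where $\beta(\theta)>0$ and $\limsup I_n/\sqrt n\leq0$. On $A$ we
have $\limsup\cE(e_n)\leq e^{-\beta(\theta)}$. By uniform integrability,
$$
\mathbb{P}(A)=\lim_{n\to\infty}\E\,\mathbf{1}_A\cE(e_n)
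\leq\E\,\mathbf{1}_Ae^{-\beta(\theta)} .
$$
This forces $\mathbb{P}(A)=0$ and proves \eqref{eq:fluct}.

If $\beta(\theta)\geq D$ and $\beta(\theta)>0$, then \eqref{eq:near} and
\eqref{eq:fluct} show that $n^{-2}e^{-Dn}L_n([\theta]_n)$ is unbounded.
Together with Step 1, this proves (1).

\emph{Step 3: the confidence set.} Since $\E I(e_n)^2\leq2\bar\beta+1$, we
have $I_n/n\to0$ in probability, and hence almost surely along a subsequence.
By \eqref{eq:near}, $\theta\in\widehat\cC(u)$.

Let $p>0$. At most $\Xi n^2e^{(D-p)n}$ points $\theta''\in\Theta_n$ satisfy
$\cE(b_n^{\theta''})\geq e^{pn}$. Suppose that $\theta'\in\widehat\cC(u)$,
$\theta'\neq\theta$, and $\beta(\theta')>p$. By \eqref{eq:far}, $[\theta']_n$
is one of these points for infinitely many $n$. Covering by balls of radius
$e^{-n}$ shows that such $\theta'$ form a set of dimension at most
$\max(0,D-p)$. If $p<\beta(\theta)$, then $\beta>p$ near $\theta$, and we let
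$p\uparrow\beta(\theta)$. If $\beta(\theta)=0$, we use $\dim\Theta\leq D$.
\end{proof}

The next theorem shows that no procedure does better. Its second part says
that, below the threshold, even the presence of the feedback cannot be
established with certainty.

\begin{theorem}\label{th:lower}
Assume \eqref{eq:ass}, and let $\Theta$ be $D$-regular with $D>0$.
\begin{enumerate}
\item Let $\cC\subset\Theta\times\cX$ be a Borel set with sections
$\cC(u)\subset\Theta$. Then, for $\fm$-almost every $\theta$,
$$
\dim_\theta\cC(u)\geq D-\beta(\theta,u)\quad
\text{$\bP_\theta$-almost surely on }\{\theta\in\cC(u)\}.
$$
\item If $\bQ(A)=0$, then $\bP_\theta(u\in A,\ \beta(\theta,u)<D)=0$ for
$\fm$-almost every $\theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\Pi_N(d\theta,du)=\fm(d\theta)\bP_{\theta,N}(du)$ and $\Pi=\Pi_\infty$.
By Theorem \ref{th:exist}, $\Pi_N\to\Pi$ weakly. Fix $0<p<q<D$ and $R>0$. For
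finite $N$ define
$$
G_N=\big\{(\theta,u):\ M(u)\leq R,\ \ \beta(\theta)<p,\ \
L_n(\theta)\leq e^{3R+qn}\text{ for }0\leq n\leq N\big\}.
$$

\emph{Step 1: the truncation removes little mass.} Let $u=u^{\theta,N}$ and
$n\leq N$. On the event $\{M\leq R,\ \beta(\theta)<p\}$ we have
$\|b_n^\theta\|^2\leq2pn+R$ and, by \eqref{eq:Lrep},
$$
\ln L_n(\theta)\leq I(b_n^\theta)+pn+3R/2 .
$$
The last condition in $G_N$ can therefore fail at $n$ only if
$I(b_n^\theta)>R+(q-p)n$. Apply \eqref{eq:exp} with
$\lambda=\min(1,(q-p)/(2p))$ and $x=(R+(q-p)n)/2$, and sum over $n$. Together
with Theorem \ref{th:overlap}, this gives
\begin{equation}\label{eq:loss}
\sup_N\Pi_N\big(\{\beta<p\}\setminus G_N\big)\leq\delta(R),\qquad
\lim_{R\to\infty}\delta(R)=0.
\end{equation}

\emph{Step 2: the second moment.} Let $u=u^*$. For $\theta\neq\theta'$ write
$\ell=\ell(\theta,\theta')$ and $n=\min(N,\lfloor\ell\rfloor)$. By
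Lemma \ref{lm:lik}(1) and expansion of the squares,
\begin{equation}\label{eq:ident}
L_N(\theta)L_N(\theta')=\cE\big(b_N^\theta+b_N^{\theta'}-b_n^\theta\big)\,
L_n(\theta)\,\exp\big\langle b_N^\theta-b_n^\theta,\,b_N^{\theta'}-b_n^\theta\big\rangle .
\end{equation}
Suppose that $(\theta,u)\in G_N$. By the definition of $M$, the inner product
is at most
$$
2\beta(\theta)\big(\min(N,\ell)-n\big)+4R\leq2p+4R,
$$
and $L_n(\theta)\leq e^{3R+q\ell}$. The first factor on the right of
\eqref{eq:ident} has expectation at most one. Consequently,
$$
\E_\bQ\,L_N(\theta)L_N(\theta')\mathbf{1}_{G_N}(\theta,u)
\leq C\dist(\theta,\theta')^{-q}.
$$
Here and in the rest of the proof, $C$ may depend on $p,q,R$ but not on $N$.
Define the random measure
$\eta_N(u,d\theta)=\mathbf{1}_{G_N}L_N(\theta)\,\fm(d\theta)$. Regularity of
$\Theta$ gives
\begin{equation}\label{eq:energy}
\E_\bQ\,(\eta_N\otimes\eta_N)\{\dist\leq r\}\leq Cr^{D-q},\qquad r>0.
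\end{equation}

\emph{Step 3: passage to the limit.} By Lemma \ref{lm:lik}(2), the measure
$\Lambda_N=\mathbf{1}_{G_N}\Pi_N$ equals $\bQ(du)\eta_N(u,d\theta)$. Since
$\Lambda_N\leq\Pi_N$, a subsequence converges weakly to a measure
$\Lambda\leq\Pi$, and we keep to this subsequence. The set $\{\beta<p\}$ is
open, so \eqref{eq:loss} implies
\begin{equation}\label{eq:loss2}
(\Pi-\Lambda)\{\beta<p\}\leq\delta(R).
\end{equation}
By \eqref{eq:energy}, the total masses $\eta_N(\Theta)$ are bounded in
$L_2(\bQ)$. Hence $|\int F(u)\,d\Lambda|\leq C\|F\|_{L_2(\bQ)}$ for all bounded
continuous $F$, and the $u$-marginal of $\Lambda$ has a density in $L_2(\bQ)$.
By disintegration, $\Lambda=\bQ(du)\eta(u,d\theta)$. For each continuous
function $\xi$ on $\Theta$, the integrals $\eta_N(\xi)$ then converge to
$\eta(\xi)$ weakly in $L_2(\bQ)$.

Take a maximal $r$-separated set $\{\theta_i\}$ in $\Theta$ and continuous
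functions $\xi_i$ with
$\mathbf{1}_{B(\theta_i,2r)}\leq\xi_i\leq\mathbf{1}_{B(\theta_i,3r)}$. The
balls have bounded overlap, so
$$
\mathbf{1}\{\dist(\theta,\theta')\leq r\}\leq\sum_i\xi_i(\theta)\xi_i(\theta')
\leq C\,\mathbf{1}\{\dist(\theta,\theta')\leq6r\}.
$$
Weak convergence gives
$\E_\bQ\sum_i\eta(\xi_i)^2\leq\liminf_N\E_\bQ\sum_i\eta_N(\xi_i)^2$. Thus
$\eta$ also satisfies \eqref{eq:energy}, and, for $\bQ$-almost every $u$,
$$
\iint\dist(\theta,\theta')^{-s}\,\eta(u,d\theta)\,\eta(u,d\theta')<\infty
\quad\text{for all }0<s<D-q.
$$
By the energy method \cite[Theorem 4.27]{MP}, every Borel set of positive
$\eta(u,\cdot)$-measure has dimension at least $D-q$.

\emph{Step 4: conclusion.} The set $\{(\theta,u)\in\cC:\eta(u,\cC(u))=0\}$ is
$\Lambda$-null. So $\dim\cC(u)\geq D-q$ at all points of $\cC$ outside a Borel
$\Lambda$-null set. By \eqref{eq:loss2}, the part of that null set inside
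$\{\beta<p\}$ has $\Pi$-measure at most $\delta(R)$. Let $R\to\infty$, and then
let $p<q$ run through the rationals in $(0,D)$. We obtain
$\dim\cC(u)\geq D-\beta(\theta,u)$ for $\Pi$-almost all $(\theta,u)\in\cC$.
Applying this to $\cC\cap(O\times\cX)$, for all $O$ in a countable base of
$\Theta$, proves (1).

If $\bQ(A)=0$, then $\Lambda(\Theta\times A)=0$. Statement (2) follows from
\eqref{eq:loss2} on letting $R\to\infty$ and $p\uparrow D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
For (1), let $\widehat\theta=\lim_K\widehat\theta_K$ where the limit exists,
let $\widehat\theta$ be a fixed point of $\Theta$ elsewhere, and use
Theorem \ref{th:upper}(1). For (2), apply Theorem \ref{th:lower}(1) with
$\cC(u)=\{\widetilde\theta(u)\}\cap\Theta$, which has dimension zero. For (3),
note that $J(\theta,u)>0$ for all $u\in\cX$ when $f'(0)\neq0$ and $\tau<T$, and
apply Theorem \ref{th:upper}(1) to a two-point set $\Theta$, for which $D=0$.
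\end{proof}

Estimator \eqref{eq:est} uses the whole trajectory. In the setting of
\cite{CLP}, only $u_1,\ldots,u_N$ are observed and $N\to\infty$. The threshold
is the same there.

\begin{corollary}\label{cor:modes}
Assume \eqref{eq:ass}, and let $\Theta$ be $D$-regular with $D>0$. The
following are equivalent.
\begin{enumerate}
\item $\bP_\theta\big(J(\theta,u)\geq8\pi D\big)=1$ for every $\theta\in\Theta$.
\item There are estimators based on $u_1,\ldots,u_N$ that converge to $\theta$
$\bP_\theta$-almost surely as $N\to\infty$, for every $\theta\in\Theta$.
\item There are estimators based on $u$ that converge to $\theta$ in
$\bP_\theta$-probability, for every $\theta\in\Theta$.
\end{enumerate}
If $f(u)=au$ with $a\neq0$, and $\tau^*$ is the largest delay in $\Theta$, then
these conditions hold if and only if
\begin{equation}\label{eq:Tmin}
T\geq\tau^*+\frac{2D}{\pi a^2}.
\end{equation}
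\end{corollary}

\begin{proof}
Assume (1), and embed $\Theta$ homeomorphically in $\R^5$. Let $\mathcal{V}$ be
the linear space of bounded continuous maps $F:\cX\to\R^5$ that depend on
finitely many of the $u_j$. The risk $r(\theta,F)=\E|F(u^\theta)-\theta|^2$ is
convex in $F$ and, by Theorem \ref{th:exist}, continuous in $\theta$. For any
probability measure $\nu$ on $\Theta$, the space $\mathcal{V}$ is dense in
$L_2$ of the mixture $\int\bP_\theta\,\nu(d\theta)$. Since $\widehat\theta$ has
zero risk, $\inf_F\int r(\theta,F)\,\nu(d\theta)=0$. The measures $\nu$ form a
weakly compact convex set, so the minimax theorem \cite{Fan} gives
$\inf_F\sup_\theta r(\theta,F)=0$.

Choose $F_k\in\mathcal{V}$ with maximal risk at most $2^{-k}$. Then
$F_k(u^\theta)\to\theta$ almost surely. Using $F_{k(N)}$, where $k(N)\to\infty$
slowly enough, and moving to a nearest point of $\Theta$, we get (2). Clearly
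(2) implies (3).

Assume (3). The estimators converge in $\Pi$-probability, so a subsequence
converges $\Pi$-almost surely. By Theorem \ref{th:main}(2),
$\bP_\theta(\beta<D)=0$ for $\fm$-almost every $\theta$. This probability is
lower semicontinuous in $\theta$, and $\fm$ has full support, so (1) holds.
Finally, $J=4\pi^2a^2(T-\tau)$ when $f(u)=au$.
\end{proof}

Condition \eqref{eq:Tmin} can be expressed through the series from \cite{CLP}.
Since $\sum_{j\leq N}\rho_j^{-1}\sim\pi\ln N$, it reads
$$
(T-\tau^*)\lim_{N\to\infty}\frac1{\ln N}\sum_{j\leq N}\frac{a^2}{\rho_j}\geq2D .
$$
For a coefficient, only the divergence of the series matters. For a delay or a
shift, the rate of divergence determines how long one has to observe. For a
general $f$, the bound $\beta\leq\bar\beta$ shows that no consistent estimator
exists when $\pi T\|f'\|_\infty^2<2D$.

Two questions are left open. The first is whether the same threshold holds
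when $f$ is unknown as well. The second concerns $H\leq1/2$, where the
solution is no longer a function and a nonlinear $f$ calls for
renormalization.

\begin{thebibliography}{99}

\bibitem{AV} S. A. Akhmanov, M. A. Vorontsov, V. Yu. Ivanov, A. V. Larichev,
and N. I. Zheleznykh, \emph{Controlling transverse-wave interactions in
nonlinear optics: generation and interaction of spatiotemporal structures},
J. Opt. Soc. Amer. B \textbf{9} (1992), 78--90.

\bibitem{ACHZ} E. Arias-Castro, E. J. Cand\`es, H. Helgason, and O. Zeitouni,
\emph{Searching for a trail of evidence in a maze}, Ann. Statist. \textbf{36}
(2008), 1726--1757.

\bibitem{BC} A. R. Barron and T. M. Cover, \emph{Minimum complexity density
estimation}, IEEE Trans. Inform. Theory \textbf{37} (1991), 1034--1054.

\bibitem{Ber} N. Berestycki, \emph{An elementary approach to Gaussian
multiplicative chaos}, Electron. Commun. Probab. \textbf{22} (2017), no. 27.

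\bibitem{C} I. Cialenco, \emph{Statistical inference for SPDEs: an overview},
Stat. Inference Stoch. Process. \textbf{21} (2018), 309--329.

\bibitem{CKL} I. Cialenco, H.-J. Kim, and S. V. Lototsky, \emph{Statistical
analysis of some evolution equations driven by space-only noise},
arXiv:1904.02182.

\bibitem{CLP} I. Cialenco, S. V. Lototsky, and J. Posp\'{\i}\v{s}il,
\emph{Asymptotic properties of the maximum likelihood estimator for stochastic
parabolic equations with additive fractional Brownian motion}, Stoch. Dyn.
\textbf{9} (2009), 169--185.

\bibitem{Fan} K. Fan, \emph{Minimax theorems}, Proc. Nat. Acad. Sci. U.S.A.
\textbf{39} (1953), 42--47.

\bibitem{GR} S. Gaudlitz and M. Rei\ss, \emph{Estimation for the reaction term
in semi-linear SPDEs under small diffusivity}, arXiv:2203.10527.

\bibitem{HMP} X. Hu, J. Miller, and Y. Peres, \emph{Thick points of the
Gaussian free field}, Ann. Probab. \textbf{38} (2010), 896--926.

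\bibitem{HKR} M. Huebner, R. Khasminskii, and B. L. Rozovskii, \emph{Two
examples of parameter estimation for stochastic partial differential
equations}, in: Stochastic Processes, Springer, New York, 1993, 149--160.

\bibitem{HR} M. Huebner and B. L. Rozovskii, \emph{On asymptotic properties of
maximum likelihood estimators for parabolic stochastic PDE's}, Probab. Theory
Related Fields \textbf{103} (1995), 143--163.

\bibitem{Jan} S. Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University
Press, 1997.

\bibitem{Kah} J.-P. Kahane, \emph{Sur le chaos multiplicatif}, Ann. Sci. Math.
Qu\'ebec \textbf{9} (1985), 105--150.

\bibitem{KLR} M. L. Kleptsyna, A. Le Breton, and M.-C. Roubaud,
\emph{Parameter estimation and optimal filtering for fractional type
stochastic systems}, Stat. Inference Stoch. Process. \textbf{3} (2000),
173--182.

\bibitem{Kr} P. K\v{r}\'{\i}\v{z}, \emph{A space-consistent version of the
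minimum-contrast estimator for linear stochastic evolution equations}, Stoch.
Dyn. \textbf{20} (2020), 2050019.

\bibitem{KK} U. K\"uchler and Yu. A. Kutoyants, \emph{Delay estimation for
some stationary diffusion-type processes}, Scand. J. Statist. \textbf{27}
(2000), 405--414.

\bibitem{LPP} N. Lev, R. Peled, and Y. Peres, \emph{Separating signal from
noise}, Proc. London Math. Soc. \textbf{110} (2015), 883--931.

\bibitem{MP} P. M\"orters and Y. Peres, \emph{Brownian Motion}, Cambridge
University Press, 2010.

\bibitem{NVV} I. Norros, E. Valkeila, and J. Virtamo, \emph{An elementary
approach to a Girsanov formula and other analytical results on fractional
Brownian motions}, Bernoulli \textbf{5} (1999), 571--587.

\bibitem{NO} D. Nualart and Y. Ouknine, \emph{Regularization of differential
equations by fractional noise}, Stochastic Process. Appl. \textbf{102} (2002),
103--116.

\bibitem{PR} G. Pasemann and M. Rei\ss, \emph{Information bounds for inference
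in stochastic evolution equations observed under noise}, arXiv:2505.14051.

\bibitem{PS} G. Pasemann and W. Stannat, \emph{Drift estimation for stochastic
reaction-diffusion systems}, Electron. J. Stat. \textbf{14} (2020), 547--579.

\bibitem{PT} V. Pipiras and M. S. Taqqu, \emph{Integration questions related
to fractional Brownian motion}, Probab. Theory Related Fields \textbf{118}
(2000), 251--291.

\bibitem{RST} M. Rei\ss, C. Strauch, and L. Trottner, \emph{Change point
estimation for a stochastic heat equation}, arXiv:2307.10960.

\bibitem{Sh} A. Shamov, \emph{On Gaussian multiplicative chaos}, J. Funct.
Anal. \textbf{270} (2016), 3224--3261.

\bibitem{Wu} J. Wu, \emph{Theory and Applications of Partial Functional
Differential Equations}, Springer, New York, 1996.

\end{thebibliography}

\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}
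\setcounter{theorem}{0}

This appendix proves Theorem \ref{th:overlap}. We split $b_n^\theta$ into
scales and show that each piece is close to a shift of $f'(u)$ times a Gaussian
field whose law does not depend on $H$.

Put $\psi_0=\varphi_0$ and $\psi_k=\varphi_k-\varphi_{k-1}$ for $k\geq1$. For
$k\geq1$ we have $\psi_k(t)=\varepsilon_k^{-1}\psi(t/\varepsilon_k)$, where
$\psi$ is smooth, has integral zero, and is supported in $[1,2e^2]$. Let
$\chi_k=c_H^{-1}\partial^\alpha\psi_k$. By \eqref{eq:frac},
$\partial^\alpha\psi$ vanishes for $t\leq1$ and is $O(t^{-2-\alpha})$ at
infinity. Its Fourier transform is $(i\omega)^\alpha\widehat\psi(\omega)$.
Hence, for $k\geq1$,
\begin{equation}\label{eq:chi}
\int\chi_k(r)\,dr=0,\qquad
\int|\chi_k(r)|\,r^p\,dr\leq C\varepsilon_k^{p-\alpha},\quad 0\leq p\leq1.
\end{equation}
Define the stationary Gaussian fields $X_k=\chi_k*v$, $k\geq1$, on
$\R\times\TT$. With $\rho(m)=1+|m|^2$ and $k,l\geq0$, put
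\begin{equation}\label{eq:K}
K_{kl}(t,x)=\frac1{(2\pi)^3}\sum_{m\in\mathbb{Z}^2}\int_\R
e^{i(\omega t+m\cdot x)}\,
\frac{\overline{\widehat\psi_k(\omega)}\,\widehat\psi_l(\omega)}
{\omega^2+\rho(m)^2}\,d\omega .
\end{equation}
The fractional derivative cancels the factor $c_H^2|\omega|^{-2\alpha}$ in
\eqref{eq:spec}, so
$$
\E\,X_k(z)X_l(z')=K_{kl}(z'-z),\qquad k,l\geq1,\quad z,z'\in\R\times\TT.
$$
This cancellation is the reason why the threshold does not involve $H$.

Put $\varkappa=6/\gamma$. A pair $(k,l)$ is called \emph{close} if
$\max(k,l)<\varkappa\min(k,l)$, and \emph{distant} otherwise. In a close pair
both indices are positive.

\begin{lemma}\label{lm:A1}
The sum of $\|K_{kl}\|_\infty$ over all distant pairs is finite. Moreover,
uniformly in $n,m\geq0$ and $\theta,\theta'\in\KK$,
\begin{equation}\label{eq:Ksum}
\sum_{k\leq n}\sum_{l\leq m}K_{kl}(\theta-\theta')
=\frac1{4\pi}\min\big(n,m,\ell(\theta,\theta')\big)+O(1).
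\end{equation}
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{eq:basic}
\begin{gathered}
\sum_{m\in\mathbb{Z}^2}\frac1{\omega^2+\rho(m)^2}\leq\frac C{1+|\omega|},\qquad
\int|\widehat\psi_k|\,d\omega\leq\frac C{\varepsilon_k},\\
|\widehat\psi_l(\omega)|\leq C\min(1,\varepsilon_l|\omega|)\quad\text{for }l\geq1.
\end{gathered}
\end{equation}
Hence $\|K_{kl}\|_\infty\leq C\varepsilon_l/\varepsilon_k$ for $k\leq l$, which
proves the first claim.

Write $\theta-\theta'=(t,x)$. Integration in $\omega$ shows that the sum in
\eqref{eq:Ksum} equals
$$
\iint\varphi_n(s)\varphi_m(s')\,G(t+s-s',x)\,ds\,ds',\qquad
G(t,x)=\frac12\int_{|t|}^\infty e^{-r}p_r(x)\,dr,
$$
where $p_r$ is the heat kernel on $\TT$. For $r\leq1$ we have
$p_r(x)=(4\pi r)^{-1}e^{-|x|^2/(4r)}+O(1)$, and $p_r$ is bounded for $r\geq1$.
Therefore, for bounded $t$,
$$
G(t,x)=-\frac1{8\pi}\ln\big(|t|+|x|^2\big)+O(1).
$$
Let $\varepsilon=\max(\varepsilon_n,\varepsilon_m)$. Under the measure
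$\varphi_n(s)\varphi_m(s')\,ds\,ds'$, the variable $s-s'$ is bounded by
$2\varepsilon$ and has density at most $C/\varepsilon$. The logarithm is
locally integrable, so the average of $\ln(|t+s-s'|+|x|^2)$ is
$\ln\max(\varepsilon,|t|,|x|^2)+O(1)$. This gives \eqref{eq:Ksum}.
\end{proof}

For a close pair, put
$$
\zeta(z)=\zeta_{kl}^{\theta,\theta'}(z)
=X_k(z-\theta)X_l(z-\theta')-K_{kl}(\theta-\theta').
$$
A \emph{box} is a product of three intervals contained in
$[0,T]\times[0,2\pi]^2$.

\begin{lemma}\label{lm:A2}
There is an almost surely finite random variable $C$ such that
\begin{equation}\label{eq:Xk}
\|X_k\|\leq Ck,\qquad\|\chi_k*\tilde v\|\leq C\varepsilon_k^{1/5},\qquad k\geq1,
\end{equation}
and, for all close pairs with $k\leq l$, all $\theta,\theta'\in\KK$, and all
boxes $\mathcal{R}$,
\begin{equation}\label{eq:box}
\Big|\int_{\mathcal{R}}\zeta(z)\,dz\Big|\leq C\varepsilon_k^{1/4}.
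\end{equation}
\end{lemma}

\begin{proof}
The constants in this proof are non-random. We have
$\E\|X_k\|^2=4\pi^2TK_{kk}(0)\leq C$. For $0<r\leq t/2$,
$$
\E\|\tilde v(t)-\tilde v(t-r)\|^2_{L_2(\TT)}
\leq C\sum_j\rho_j^{-2H}(\rho_jr)^2e^{-\rho_jt}\leq Cr^2t^{2\alpha-2}.
$$
Using \eqref{eq:incr} for $r>t/2$, we see that the norm of
$\tilde v(t)-\tilde v(t-r)$ in $L_2(\Omega\times\TT)$ is at most
$Cr^{\alpha+1/4}t^{-1/4}$ for all $r>0$ and $0<t\leq T$. By \eqref{eq:chi},
$\E\|\chi_k*\tilde v\|^2\leq C\varepsilon_k^{1/2}$. Chebyshev's inequality and
the Borel--Cantelli lemma give \eqref{eq:Xk}.

For \eqref{eq:box}, inclusion--exclusion allows us to consider only boxes with
a corner at the origin. Then $\Phi=\int_{\mathcal{R}}\zeta\,dz$ is a random
function of a point $\sigma$ in a bounded rectangle of $\R^9$, made up of
$\theta$, $\theta'$, and the opposite corner. By Parseval's identity and
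\eqref{eq:basic}, for $1\leq k\leq l$,
$$
\|K_{kl}\|^2_{L_2(\R\times\TT)}
\leq C\int_\R\frac{\varepsilon_k|\omega|}{(1+|\omega|)^3}\,d\omega\leq C\varepsilon_k .
$$
By Wick's formula,
\begin{multline*}
\E\,\zeta(z)\zeta(z')=K_{kk}(z'-z)K_{ll}(z'-z)\\
+K_{kl}(z'-z+\theta-\theta')\,K_{kl}(z-z'+\theta-\theta').
\end{multline*}
The Cauchy--Schwarz inequality now gives $\E\,\Phi(\sigma)^2\leq C\varepsilon_k$.

The sum $\sum_m(|\omega|+|m|)/(\omega^2+\rho(m)^2)$ is bounded in $\omega$.
Thus \eqref{eq:K} gives $\E|X_l(z)-X_l(z')|^2\leq C|z-z'|/\varepsilon_l$, and
likewise for $X_k$. Since $\varepsilon_l\geq\varepsilon_k^\varkappa$,
$$
\E|\Phi(\sigma)-\Phi(\sigma')|^2
\leq C\min\big(\varepsilon_k,\ \varepsilon_k^{-\varkappa}|\sigma-\sigma'|\big)
\leq C\varepsilon_k^{2/3}|\sigma-\sigma'|^{1/(3+3\varkappa)} .
$$
The variables $\Phi(\sigma)$ belong to the second Wiener chaos, on which all
$L_p$ norms, $2\leq p<\infty$, are equivalent \cite[Theorem 5.10]{Jan}.
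Kolmogorov's criterion yields
$\E\sup_\sigma|\Phi(\sigma)|\leq C\varepsilon_k^{1/3}$. For each $k$ there are
at most $\varkappa k$ values of $l$, so Markov's inequality and the
Borel--Cantelli lemma give \eqref{eq:box}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:overlap}]
Let $u$ be any of the solutions $u^{\vartheta,N}$. The argument is pathwise.
The constants may now be random, but they depend on $u$ only through
\eqref{eq:reg}, and they do not depend on $\theta,\theta',k,l$. In particular,
$u$ and $F=S^\theta_\infty(u)$ are bounded in $C^\gamma$. Put
$$
a_k^\theta=\cD(\psi_k*F),\qquad\text{so that}\qquad
b_n^\theta=\sum_{k\leq n}a_k^\theta,
$$
and note that $\|\psi_k*F\|_\infty\leq C\varepsilon_k^\gamma$.

\emph{Step 1: distant pairs.} The function $V=t^{-\alpha}(\psi_k*F)$ vanishes
for $t\leq\varepsilon_k$, and its first two time derivatives are bounded by
$C\varepsilon_k^{-3}$. By the first formula in \eqref{eq:frac},
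$$
\|a_k^\theta\|_\infty+\|\partial_ta_k^\theta\|_\infty\leq C\varepsilon_k^{-3}.
$$
By \eqref{eq:Wbound}, $|\int_0^ta_l^{\theta'}ds|\leq C\varepsilon_l^\gamma$.
For $l\geq\varkappa k$, integration by parts gives
$$
|\langle a_k^\theta,a_l^{\theta'}\rangle|
\leq C\varepsilon_k^{-3}\varepsilon_l^\gamma\leq C\varepsilon_l^{\gamma/2}.
$$
By symmetry, the sum of $|\langle a_k^\theta,a_l^{\theta'}\rangle|$ over all
distant pairs is bounded.

\emph{Step 2: linearization.} Let $k\geq1$ and $S=\psi_k*F$. By the second
formula in \eqref{eq:frac},
$$
a_k^\theta(t)-(\chi_k*F)(t)=\frac{\alpha}{c_H\Gamma(1-\alpha)}
\int_0^t\frac{1-(t/s)^\alpha}{(t-s)^{1+\alpha}}\,S(s)\,ds .
$$
The right-hand side is bounded by $Ct^{-\alpha}\varepsilon_k^\gamma$. Since
$\alpha<1/2$, it follows that $\|a_k^\theta-\chi_k*F\|\leq C\varepsilon_k^\gamma$.
Next,
$$
\big|f(u(t-r))-f(u(t))-f'(u(t))\big(u(t-r)-u(t)\big)\big|\leq Cr^{2\gamma},
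$$
and $2\gamma-\alpha=\alpha/2$. Hence \eqref{eq:chi} gives
$$
\big|\chi_k*f(u)-f'(u)\,(\chi_k*u)\big|\leq C\varepsilon_k^{\alpha/2}.
$$
Finally, $\chi_k*u=X_k-\chi_k*\tilde v+\chi_k*(u-v^0)$. The second term is
controlled by \eqref{eq:Xk}. The third is at most $C\varepsilon_k^{1/2-\alpha}$,
by \eqref{eq:reg} and \eqref{eq:chi}. Since $\chi_k*F$ vanishes for
$t\leq\tau$, there is $c=c(H)>0$ such that, with $z=(t,x)$,
\begin{equation}\label{eq:lin}
\big\|a_k^\theta-\mathbf{1}_{\{t>\tau\}}f'\big(u(z-\theta)\big)X_k(z-\theta)\big\|
\leq C\varepsilon_k^{c}.
\end{equation}

\emph{Step 3: close pairs.} Let $(k,l)$ be close; by symmetry, assume
$k\leq l$. Put
\begin{gather*}
\mathcal{R}_0=(\max(\tau,\tau'),T)\times[0,2\pi]^2,\\
w(z)=f'\big(u(z-\theta)\big)f'\big(u(z-\theta')\big),\qquad
J_0=\int_{\mathcal{R}_0}w\,dz .
\end{gather*}
By \eqref{eq:lin} and \eqref{eq:Xk},
$$
\langle a_k^\theta,a_l^{\theta'}\rangle=J_0\,K_{kl}(\theta-\theta')
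+\int_{\mathcal{R}_0}w\,\zeta\,dz+O(k\varepsilon_k^c).
$$
The function $w$ is bounded in $C^\gamma$, and
$\int_{\mathcal{R}_0}|\zeta|\,dz\leq Ck^2$ by \eqref{eq:Xk}. Cut
$\mathcal{R}_0$ into at most $C\delta^{-3}$ boxes with sides at most
$\delta=\varepsilon_k^{1/24}$, and replace $w$ by one of its values on each
box. By \eqref{eq:box},
$$
\Big|\int_{\mathcal{R}_0}w\,\zeta\,dz\Big|
\leq Ck^2\delta^\gamma+C\delta^{-3}\varepsilon_k^{1/4}
\leq Ck^2\varepsilon_k^{\gamma/24}.
$$
Both error terms are summable over the close pairs.

\emph{Step 4: summation.} Steps 1 and 3 and Lemma \ref{lm:A1} give
$$
\langle b_n^\theta,b_m^{\theta'}\rangle
=\frac{J_0}{4\pi}\min\big(n,m,\ell(\theta,\theta')\big)+O(1).
$$
If $\theta'=\theta$, then $J_0=J(\theta,u)$. Otherwise
$|J_0-J(\theta,u)|\leq C\dist(\theta,\theta')^\gamma$, and
$\dist(\theta,\theta')^\gamma\,\ell(\theta,\theta')$ is bounded. We may
therefore replace $J_0/(4\pi)$ by $J(\theta,u)/(4\pi)=2\beta(\theta)$, which
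completes the proof.
\end{proof}

\end{document}
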